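# Deterministic Completion of Matrices of Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Which classes of $n\times n$ matrices can be approximately completed from $O(n)$ entries chosen without randomness? Heiman, Schechtman and Shraibman showed that bounded $\gamma_2$ norm is enough. We show that bounded VC dimension is enough. For every $r$ and $\epsilon$ we construct a set of at most $(2/\epsilon)^{r^{1+o(1)}}n$ entries from which a semidefinite program recovers every sign matrix of VC dimension at most $r$, except for an $\epsilon$ fraction of its entries. At least $2^{r-2}n$ entries are necessary when $\epsilon<1/8$ and $n\ge 2^r$. It follows that, for fixed small error, every hereditary class over a finite alphabet either can be completed deterministically from $O(n)$ entries, or requires $\Omega(n^2)$ entries even with randomness.

The main tool is an explicit weighted graph with $O(n)$ edges that estimates the density of all Boolean matrices of VC dimension at most $r$ at once. A random graph with $n^{2-6/r}$ edges does not have this property.

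**Keywords:** matrix completion; VC dimension; expander graphs; factorization norms; strong property (T)

## 1. INTRODUCTION

In the matrix completion problem we query a few entries of an unknown $n\times n$ matrix $Y$ and must output a matrix close to $Y$. This is possible only if $Y$ is simple in some sense. When the queries are deterministic, they must moreover succeed for all simple matrices, including those chosen with knowledge of the queries.

Heiman, Schechtman and Shraibman solved this problem when simplicity is measured by the factorization norm $\gamma_2$ (see Section 2.2).

**Theorem 1** ([8]). *Let $S$ be the edge set of a $d$-regular graph on $[n]$ whose nontrivial eigenvalues are at most $\lambda$ in absolute value. If $X$ has least $\gamma_2$ norm among the matrices that agree with $Y$ on $S$, then*
$$\frac1{n^2}\sum_{i,j}(x_{ij}-y_{ij})^2=O\Big(\frac{\lambda}{d}\,\gamma_2(Y)^2\Big).$$

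They regard the choice of complexity measure as the central issue. We ask for the weakest measure under which linearly many deterministic queries suffice.

There is a natural candidate. The *VC dimension* $\mathrm{vc}(R)$ of a sign or Boolean matrix $R$ is the largest $s$ such that some $s$ columns are *shattered*, meaning that the rows display all $2^s$ patterns on them. A randomized algorithm can complete a matrix of bounded VC dimension from $O(n)$ entries. It reads a few random columns, groups the rows by their patterns there, and reads one row from each group.

Theorem 1 is far from covering these matrices. The sign matrix of a projective plane has VC dimension 2 and $\gamma_2$ norm of order $n^{1/4}$, so the theorem calls for $d=\Omega(n)$. The difficulty lies in the sample itself. If $S$ has no 4-cycle, its indicator matrix has VC dimension at most 2, and on $S$ it looks like the all-ones matrix. Thus high-girth Ramanujan graphs fail, whatever algorithm is used.

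We show that other samples succeed. To include real matrices, define
$$\nu_r(Y)=\min\Big\{\sum_l|\alpha_l| \;:\; Y=\sum_l\alpha_lR_l,\ \ R_l\text{ sign matrices with }\mathrm{vc}(R_l)\le r\Big\}.$$
Always $\nu_r(Y)\le 2\gamma_2(Y)$ (Section 2.2). A sign matrix of VC dimension at most $r$ has $\nu_r\le1$. So does a matrix with entries in $[-1,1]$ all of whose thresholds have VC dimension at most $r$, because $Y=\frac12\int_{-1}^1\mathrm{sign}(Y-\xi)\,d\xi$. Figure 1 gives the algorithm, a penalized form of the one in Ref. [8].

> 1. Construct a probability distribution $w$ on $[n]^2$ and a number $\tau>0$. Obtain a value $z_{ij}$, possibly noisy, for each $(i,j)$ in the support $S$ of $w$.
> 2. Return a matrix $X$ that minimizes, to within a factor of 2,
> $$F(X)=\sum_{(i,j)\in S}w_{ij}(x_{ij}-z_{ij})^2+\tau\gamma_2(X)^2 .$$

**Fig. 1.** The completion algorithm.

Logarithms are to base 2. Our samples have at most $D(r,\epsilon)\,n$ entries, where
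$$D(r,\epsilon)=(2/\epsilon)^{\,r\exp(c\sqrt{\log 2r})}$$
and $c$ is a universal constant that may differ between statements.

**Theorem 2.** *Let $n,r\ge1$ and $0<\epsilon\le1$. There are $w$ and $\tau$, with $|S|\le D(r,\epsilon)\,n$, such that for every real $n\times n$ matrix $Y$ and all values $z_{ij}$, the output satisfies*
$$\frac1{n^2}\sum_{i,j}(x_{ij}-y_{ij})^2\le\epsilon\,\nu_r(Y)^2+24\sum_{(i,j)\in S}w_{ij}(z_{ij}-y_{ij})^2 .$$
*For rational data, both steps run in deterministic time polynomial in $n$, $r$ and the length of the data.*

In particular, if $Y$ is a sign matrix with $\mathrm{vc}(Y)\le r$ and there is no noise, then $\mathrm{sign}(X)$ differs from $Y$ in at most $\epsilon n^2$ entries. The algorithm is told nothing about $Y$ except $r$.

This answers our question for finite alphabets. Call a class of matrices *hereditary* if it is closed under taking submatrices and permuting rows and columns.

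**Corollary 3.** *Let $\mathcal C$ be a hereditary class of matrices over a finite alphabet $\Sigma$.*

*(a) Suppose that the indicator matrices $\mathbf 1[Y=a]$, for $Y\in\mathcal C$ and $a\in\Sigma$, have bounded VC dimension. Then for every fixed $\epsilon>0$, a deterministic polynomial-time algorithm reads a fixed set of $O(n)$ entries and recovers all but $\epsilon n^2$ entries of every $n\times n$ matrix in $\mathcal C$.*

*(b) Otherwise, recovering all but $n^2/8$ entries with probability $2/3$ requires $\Omega(n^2)$ queries, even for adaptive randomized algorithms.*

Theorem 1 rests on the expander mixing lemma. Theorem 2 rests on the following stronger mixing property, whose proof is most of our work. Write $\mathbb E M$ for the average entry of $M$, and $\mathbb E_wM=\sum w_{ij}m_{ij}$.

**Theorem 4.** *Let $n,r\ge1$ and $0<\epsilon\le 1$. In deterministic polynomial time one can construct a probability distribution $w$ on $[n]^2$, supported on at most $D(r,\epsilon)\,n$ entries, such that*
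$$|\mathbb E R-\mathbb E_wR|\le\epsilon\quad\text{for every Boolean }R\text{ with }\mathrm{vc}(R)\le r,\tag{1}$$
$$|\mathbb E M-\mathbb E_wM|\le(\epsilon/32)^{2r}\gamma_2(M)\quad\text{for every real }M.\tag{2}$$

### 1.1. Lower Bounds

**Theorem 5.** *Let $r\ge2$.*

*(a) A deterministic algorithm that makes fewer than $n^2/8$ errors on every sign matrix of VC dimension at most $r$ needs more than $n\min(2^r,n)/4$ queries, even if it is adaptive.*

*(b) If $\epsilon\le1/8$ and a distribution $w$ satisfies Eq. (1), its support has size at least $n\min\{\epsilon n,\ \tfrac{\epsilon}{2}(8\epsilon)^{-r/4}\}$.*

*(c) Let $S$ contain each entry independently with probability at most $n^{-6/r}$. With probability $1-o(1)$, there are two sign matrices of VC dimension at most $r$ that agree on $S$ and nowhere else.*

By (a) and (b), the exponent $r^{1+o(1)}$ is optimal up to the $o(1)$ when $n$ is large. This holds in Theorem 2 for fixed small $\epsilon$, and in Theorem 4 for all small $\epsilon$. Part (c) concerns a single sample that must serve all matrices. In that setting independent sampling needs almost all of the exponent $n^2$ when $r$ is large, while the explicit sample is linear.

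### 1.2. Earlier Work and Our Method

Theorem 1 has been extended to rectangular matrices [4] and to given sampling patterns [6, 13]. Bhojanapalli and Jain [3] prove exact recovery from expanders under strong incoherence assumptions. Chatterjee [5] characterizes the sequences of patterns that allow stable low-rank recovery. These results all assume small rank or a small matrix norm. We know of no earlier deterministic sample of linear size for bounded VC dimension.

It is known that a matrix of bounded VC dimension acquires bounded rank after a small fraction of its entries are changed [1, 7, 14]. The obstacle is that the changed entries may cover the entire sample. We therefore connect the sample to the complete graph by a sequence of weighted graphs. Consecutive graphs are compared inside small windows. Within a window both are dense enough that the changed entries do not matter, and their difference has very small operator norm. The errors decrease geometrically, so their sum does not depend on $n$.

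This strategy comes from Lafforgue's strong property (T) [11]. The use of high rank to overcome a polynomial loss appears in Refs. [9, 12]. Multiplying averages over elementary subgroups, and enlarging them inside Heisenberg groups, is Oppenheim's method for Banach property (T) [15]; see also Ref. [10]. Those works concern Banach spaces and Schur multipliers. We adapt their strategy to VC classes and prove all the estimates we need. A further step, based on the graphs of Ruzsa and Szemerédi [16], lowers the exponent from about $r^2$ to $r^{1+o(1)}$.

## 2. BACKGROUND

### 2.1. VC Dimension

Permuting, deleting or repeating rows and columns does not increase the VC dimension.

Haussler [7] proved the following packing bound. Let $0<\eta\le1$, and suppose that a set system of VC dimension at most $s$ has all pairwise symmetric differences of measure greater than $\eta$, under some probability measure. Then it has at most $e(s+1)(2e/\eta)^s$ members. For $s\ge1$ this is at most $(32/\eta)^s$. Taking a maximal separated family of rows gives:

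**Lemma 6.** *Let $\mathrm{vc}(R)\le s$, where $s\ge1$, and let $0<\eta\le1$. There is a matrix $R'$ that differs from $R$ in at most an $\eta$ fraction of each row and has at most $(32/\eta)^s$ distinct rows, all of them rows of $R$.*

By Sauer's lemma [17], the rows of $R$ display at most $(10e)^s$ patterns on any $10s$ columns. Since $(10e)^{2s}<2^{10s}$,
$$\mathrm{vc}(\mathbf 1[R\ne R'])<10s.\tag{3}$$

### 2.2. The $\gamma_2$ Norm

The norm $\gamma_2(M)$ is the minimum of $\max_i\|u_i\|_2\cdot\max_j\|v_j\|_2$ over all representations $m_{ij}=\langle u_i,v_j\rangle$. We use three standard facts, for which see Ref. [8].

- The condition $\gamma_2(M)\le t$ is a semidefinite constraint.
- The entrywise square satisfies $\gamma_2(M\circ M)\le\gamma_2(M)^2$.
- By Grothendieck's inequality, $M$ is a linear combination of rank-one sign matrices whose coefficients have absolute sum at most $2\gamma_2(M)$.

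A rank-one sign matrix has at most two distinct rows, and hence VC dimension at most 1. This gives $\nu_r\le2\gamma_2$. Also, a sign matrix with $K$ distinct rows has $\gamma_2\le\sqrt K$, as one sees by taking the $u_i$ to be standard basis vectors of $\mathbb R^K$.

### 2.3. Induced Matchings

A matching in a graph is *induced* if no other edge joins two of its vertices.

**Lemma 7** ([2, 16]). *For every $k\ge2$ there is an integer $L$, with $9k\le L\le k\exp(O(\sqrt{\log k}))$, for which the following holds. For every integer $v\ge1$ there is an explicit bipartite graph with $Lv$ vertices on each side whose edges are partitioned into $Lv^2$ induced matchings of size $k$.*

*Proof.* Behrend [2] constructs a $k$-element set $B\subset[M]$ with no nontrivial three-term arithmetic progression, where $M\le k\exp(O(\sqrt{\log k}))$. For $z\in[M]$ take the matching $\{(z+b,z+2b):b\in B\}$ between two copies of $[3M]$. An edge determines $b$ and $z$, so these matchings are disjoint. If $(z+b,z+2b')$ is an edge of their union, then $2b'-b\in B$, and so $b=b'$. Hence they are induced.

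Now take $3v$ copies of each side, place this graph between each of the $9v^2$ pairs of copies, and put $L=9M$. ∎

## 3. PROOF OF THEOREM 4

Fix
$$k=48r,\qquad m=\lceil\log(8r/\epsilon)\rceil,$$
and let $L$ be given by Lemma 7. Let $s$ be any integer with $1\le s\le r$. The construction will not depend on $s$, and in the end we use both $s=r$ and $s=1$. Put
$$\theta(\ell)=2\cdot2^{-k\ell/(4s)}.$$

For a real matrix $T$ indexed by $V\times V$, define the norm
$$[T]=\frac1{|V|}\max\big\{|\langle T,R\rangle| : R\in\{0,1\}^{V\times V},\ \mathrm{vc}(R)\le s\big\}.$$
Let $J$ denote the averaging matrix, all of whose entries are $1/|V|$. We seek a sparse doubly stochastic matrix $Q$ for which $[Q-J]$ is small.

The norm is invariant under row and column permutations. By Birkhoff's theorem,
$$[ATB]\le[T]\quad\text{for doubly stochastic }A,B.\tag{4}$$
So if we replace the factors in a product of doubly stochastic matrices by other doubly stochastic matrices, the errors add. For block diagonal matrices, restricting $R$ to each block gives
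$$\Big[\bigoplus_i T_i\Big]\le\max_i\,[T_i].\tag{5}$$

When a finite group $G$ acts on $V$, we write $P_G$ for the average of its permutation matrices. This is an orthogonal projection, and it is the direct sum of the averaging matrices of the orbits.

### 3.1. Heisenberg Groups

Let $\beta:\mathcal A\times\mathcal B\to\mathcal Z$ be a bilinear map of finite vector spaces over $\mathbb F_2$. Its *Heisenberg group* is $H=\mathcal A\times\mathcal B\times\mathcal Z$ with the product
$$(a,b,z)(a',b',z')=(a+a',\ b+b',\ z+z'+\beta(a,b')).$$
We view $\mathcal A,\mathcal B,\mathcal Z$ as subgroups. Then $\mathcal Z$ is central, and $ab=\beta(a,b)\,ba$.

**Lemma 8.** *Let $H$ act on a finite set $V$, let $\ell\ge1$, and let $C\subset C'\subset\mathcal Z$ be subspaces with $|\mathcal Z|/|C|\le2^{7\ell}$. Suppose that the form $\varphi\circ\beta$ has rank at least $k\ell$ for every linear $\varphi:\mathcal Z\to\mathbb F_2$ that vanishes on $C$ but not on $C'$. Then*
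$$\big[P_{\mathcal A}(P_C-P_{C'})P_{\mathcal B}\big]\le\theta(\ell).$$
*The same bound holds with $P_{\mathcal A}$ and $P_{\mathcal B}$ interchanged.*

*Proof.* Call the matrix $T$. Let $\sigma:H\to\mathbb R$ be the difference of the uniform distributions on $\mathcal AC\mathcal B$ and $\mathcal AC'\mathcal B$. Let $W$ be the $H\times H$ matrix $W(g,h)=\sigma(gh^{-1})$. Thus $W$ is the same expression as $T$, evaluated in the left regular action. Its entries are at most $2^{7\ell}/|H|$ in absolute value.

We first show that $W$ has operator norm at most $2^{-k\ell/2}$. Decompose $\mathbb R^H$ into the orthogonal $H$-invariant subspaces on which each $z\in\mathcal Z$ acts as $(-1)^{\varphi(z)}$. On such a subspace $P_C-P_{C'}$ is the identity if $\varphi$ vanishes on $C$ but not on $C'$, and is zero otherwise. In the first case, for $a\in\mathcal A$ and $b\in\mathcal B$,
$$P_{\mathcal B}\,a\,P_{\mathcal B}=P_{\mathcal B}\,ab\,P_{\mathcal B}=(-1)^{\varphi(\beta(a,b))}P_{\mathcal B}\,ba\,P_{\mathcal B}=(-1)^{\varphi(\beta(a,b))}P_{\mathcal B}\,a\,P_{\mathcal B}.$$
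So $P_{\mathcal B}aP_{\mathcal B}=0$ unless $a$ lies in the left kernel of $\varphi\circ\beta$, which has density at most $2^{-k\ell}$ in $\mathcal A$. On this subspace, therefore,
$$\|P_{\mathcal A}P_{\mathcal B}\|^2=\|P_{\mathcal B}P_{\mathcal A}P_{\mathcal B}\|\le2^{-k\ell}.$$

Now let $R$ be Boolean with $\mathrm{vc}(R)\le s$. For $x\in V$ define the $H\times H$ matrix $R_x(g,h)=R(gx,hx)$, which also has VC dimension at most $s$. For uniform $x$ we have $\mathbb E_xR(gx,hx)=\mathbb E_xR(gh^{-1}x,x)$. Hence
$$\frac{\langle T,R\rangle}{|V|}=\sum_g\sigma(g)\,\mathbb E_xR(gx,x)=\mathbb E_x\frac{\langle W,R_x\rangle}{|H|}.$$

Apply Lemma 6 to $R_x$ with $\eta=32\cdot2^{-k\ell/(2s)}<1$. The resulting Boolean matrix $R'_x$ has rank at most $2^{k\ell/2}$, and so has trace norm at most $2^{k\ell/4}|H|$. Use the bound on the entries of $W$ for $R_x-R'_x$, and the bound on its operator norm for $R'_x$. We obtain
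$$\frac{|\langle W,R_x\rangle|}{|H|}\le2^{7\ell}\eta+2^{-k\ell/2}\,2^{k\ell/4}\le\theta(\ell),$$
where the last step uses $k\ell/(4s)\ge12\ell\ge7\ell+5$.

Interchanging $P_{\mathcal A}$ and $P_{\mathcal B}$ transposes $W$, which preserves both bounds on $W$. ∎

### 3.2. A Product of Six Averages

Let $\Lambda_a\subset\mathbb F_2[t]$ be the space of polynomials of degree less than $a$. Let $N\ge m$, and let $\mathbb F$ be the quotient of $\mathbb F_2[t]$ by an irreducible polynomial of degree $N$. Put
$$V=\mathbb F^k\times\mathbb F^k\times\mathbb F^k.$$
For distinct $i,j\in\{1,2,3\}$ and a $k\times k$ matrix $A$ over $\mathbb F_2[t]$, let $e_{ij}(A)$ be the permutation of $V$ that replaces $x_i$ by $x_i+Ax_j$. If $\{i,j,h\}=\{1,2,3\}$, then
$$e_{ij}(A)\,e_{jh}(B)=e_{ih}(AB)\,e_{jh}(B)\,e_{ij}(A),\tag{6}$$
and the maps $e_{ih}$ commute with the maps $e_{ij}$ and $e_{jh}$.

Let $P_{ij}(a)$ be the average of the permutation matrices of $e_{ij}(A)$ over all $A$ with entries in $\Lambda_a$. By Eq. (6),
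$$P_{ij}(a)P_{ih}(c)P_{jh}(b)=P_{jh}(b)P_{ih}(c)P_{ij}(a)\qquad\text{if }c\ge a+b.\tag{7}$$
The next lemma shows that, well below this threshold, the value of $c$ hardly matters.

**Lemma 9.** *Let $1\le\ell\le a,b\le4\ell$ and $\ell\le c,c'\le a+b-\ell$. Then*
$$\big[P_{ij}(a)\big(P_{ih}(c)-P_{ih}(c')\big)P_{jh}(b)\big]\le k^2\theta(\ell).$$
*The same bound holds with the outer factors interchanged.*

*Proof.* Assume $c<c'$. The matrix $P_{ih}(c)$ is a product of $k^2$ commuting averages, one for each position $(p,q)\in[k]^2$. We change them one at a time.

Fix $(p,q)$. Take $\mathcal A=\Lambda_a^k$, $\mathcal B=\Lambda_b^k$, $\mathcal Z=\Lambda_{a+b}$, and let $\beta$ be the dot product. Let $\mathcal A$ act by the maps $e_{ij}(A)$ with $A$ supported on row $p$. Let $\mathcal B$ act by the maps $e_{jh}(B)$ with $B$ supported on column $q$. Let $\mathcal Z$ act through position $(p,q)$ of $e_{ih}$. By Eq. (6), this defines an action of the Heisenberg group on $V$.

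We have $P_{ij}(a)=P_{ij}(a)P_{\mathcal A}=P_{\mathcal A}P_{ij}(a)$, and similarly for $P_{jh}(b)$ and $P_{\mathcal B}$. The averages at the other positions commute with all of these. By Eq. (4), it suffices to verify the hypotheses of Lemma 8 for $C=\Lambda_c$ and $C'=\Lambda_{c'}$.

First, $|\mathcal Z|/|C|=2^{a+b-c}\le2^{7\ell}$. Next, let $\varphi$ vanish on $\Lambda_c$ but not on $\Lambda_{c'}$. Let $\kappa$ be least with $\varphi(t^\kappa)=1$, so that $c\le\kappa<c'$. The set $I$ of integers $\alpha$ with $0\le\alpha<a$ and $0\le\kappa-\alpha<b$ has size
$$\min(a,\ b,\ \kappa+1,\ a+b-1-\kappa)\ge\ell.$$
The matrix $\big(\varphi(t^\alpha t^{\kappa-\alpha'})\big)_{\alpha,\alpha'\in I}$ is triangular with ones on the diagonal. Thus the form $(f,g)\mapsto\varphi(fg)$ on $\Lambda_a\times\Lambda_b$ has rank at least $\ell$. The form $\varphi\circ\beta$ is a direct sum of $k$ copies of it. ∎

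Define
$$T_\ell=P_{12}(\ell)\,P_{13}(2\ell)\,P_{23}(\ell)\,P_{21}(\ell)\,P_{31}(2\ell)\,P_{32}(\ell).$$

**Lemma 10.** *For every $N\ge m$, we have $[T_m-J]\le21k^2\theta(m)$.*

*Proof.* We first show that
$$[T_\ell-T_{2\ell}]\le10k^2\theta(\ell).\tag{8}$$
Consider products of six averages whose index pairs come in one of the two orders
$$\mathrm I:\ 12,\,13,\,23,\,21,\,31,\,32,\qquad\qquad \mathrm{II}:\ 23,\,13,\,12,\,32,\,31,\,21.$$
Describe a product by its six parameters, in units of $\ell$. In either order, each interior pair $ih$ has the neighbors $ij$ and $jh$. Suppose their parameters are $a,b\in\{1,2,3,4\}$. By Lemma 9 and Eq. (4), we may change the interior parameter between any two values in $\{1,\dots,a+b-1\}$ at a cost of $k^2\theta(\ell)$.

Starting from $T_\ell$ in order I, make eight such changes:
$$\begin{aligned}
(1,2,1,1,2,1)&\to(1,2,2,1,2,1)\to(1,2,2,3,2,1)\to(1,2,4,3,2,1)\\
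&\to(1,2,4,4,2,1)\to(1,4,4,4,2,1)\to(1,4,4,4,4,1)\\
&\to(1,4,2,4,4,1)\to(1,4,2,2,4,1).
\end{aligned}$$
By Eq. (7), we may now reverse the first three factors and the last three at no cost. This gives $(2,4,1,1,4,2)$ in order II. Make two more changes:
$$(2,4,1,1,4,2)\to(2,4,2,1,4,2)\to(2,4,2,2,4,2).$$
By Eq. (7) again, the last product equals $T_{2\ell}$. This proves Eq. (8).

Next let $\ell\ge N$. Start at a uniform $x\in V$ and apply the six random maps that make up $T_\ell$. In each step $e_{ij}(A)$, the matrix $A$ is uniform over $\mathbb F$. So if $x_j\ne0$, the step replaces $x_i$ by a uniform vector independent of the past. The current point is always uniform in $V$, so $x_j=0$ has probability $2^{-kN}$.

Couple this process with the one in which every step refreshes its block. That process refreshes all three blocks, so its final point is independent of its initial point. Hence
$$[T_\ell-J]\le6\cdot2^{-kN}\le\theta(m).$$
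Finally, sum Eq. (8) over $\ell=m,2m,4m,\dots$, using $\theta(2\ell)\le\theta(\ell)/2$. ∎

### 3.3. Thinning the Averages

Each row of $T_m$ has at most $2^{8k^2m}$ nonzero entries, whatever the size of $V$. This already gives a sample of linear size. To improve the constant, we replace the averaging matrix of each orbit by a sparser matrix. Write $J_d$ for the averaging matrix of order $2^d$.

**Lemma 11.** *For every integer $0\le d\le2k^2m$ there is a doubly stochastic matrix $Q_d$ of order $2^d$, independent of $s$, with at most $2^{4Lm\log k}$ nonzero entries in each row and with $[Q_d-J_d]\le4k^3\theta(m)$. It can be computed in time polynomial in $2^d$, $k$ and $m$.*

*Proof.* Put $v_j=2^{2^j}$. We prove by induction on $j$ that, for $d\le\min(Lv_jm,\,2k^2m)$, one can achieve
$$\text{at most }2^{2^{j+1}Lm}\text{ nonzero entries per row, and error at most }(2^j-1)\,2k^2\theta(m).$$
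This suffices. Indeed, for the least $j$ with $v_j\ge k$ we have $Lv_j\ge2k^2$ and $2^j<2\log k$.

For $j=0$ take $Q_d=J_d$. For the inductive step, put $v=v_j$ and $d_0=Lvm$, and let
$$d_0<d\le\min(Lv^2m,\,2k^2m).$$
We claim that $J_d$ is within $2k^2\theta(m)$ of a product of two matrices, each a direct sum of matrices $J_{d'}$ with $d'\le d_0$. Given the claim, replace these blocks using the inductive hypothesis. The bound on the number of nonzero entries is squared. By Eqs. (4) and (5), the error is at most twice the previous error plus $2k^2\theta(m)$, as required.

If $d\le2d_0$, the claim follows from $J_d=(J_{d_0}\otimes I)(I\otimes J_{d-d_0})$.

Otherwise let $q=\lceil(d-2d_0)/m\rceil\le\min(Lv^2,2k^2)$. Take $q$ of the matchings of Lemma 7, say $M_1,\dots,M_q$. Let $\mathbb K$ be the field with $2^m$ elements. Choose surjective $\mathbb F_2$-linear maps $\psi_i:\mathbb K\to\mathcal Z_i$, for $i\le q$, such that the dimensions of the $\mathcal Z_i$ sum to $d-2d_0$. Put
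$$\mathcal A=\mathcal B=\mathbb K^{Lv},\qquad\mathcal Z=\bigoplus_{i\le q}\mathcal Z_i,\qquad\beta(a,b)=\bigg(\psi_i\Big(\sum_{(x,y)\in M_i}a_xb_y\Big)\bigg)_{i\le q}.$$
The Heisenberg group of $\beta$ has order $2^d$. Let it act on itself by left multiplication. Then $P_{\mathcal A}$ and $P_{\mathcal B}$ are direct sums of copies of $J_{d_0}$, and $P_{\mathcal A}P_{\mathcal Z}P_{\mathcal B}=J_d$. Since $\mathcal Z$ is central,
$$P_{\mathcal A}P_{\mathcal B}-J_d=\sum_{i\le q}P_{\mathcal Z_1}\cdots P_{\mathcal Z_{i-1}}\,P_{\mathcal A}(I-P_{\mathcal Z_i})P_{\mathcal B}.\tag{9}$$

Let $\mathcal A_i\subset\mathcal A$ and $\mathcal B_i\subset\mathcal B$ consist of the vectors supported on the vertices of $M_i$. Because $M_i$ is induced, $\beta$ maps $\mathcal A_i\times\mathcal B_i$ into $\mathcal Z_i$. These three spaces thus form a Heisenberg subgroup, with $|\mathcal Z_i|\le2^m$.

If $\varphi$ is a nonzero functional on $\mathcal Z_i$, then $(\xi,\zeta)\mapsto\varphi(\psi_i(\xi\zeta))$ is a nondegenerate form on $\mathbb K$. Hence $\varphi\circ\beta$ has rank $km$ on $\mathcal A_i\times\mathcal B_i$. Lemma 8, with $C=0$ and $C'=\mathcal Z_i$, gives
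$$[P_{\mathcal A_i}(I-P_{\mathcal Z_i})P_{\mathcal B_i}]\le\theta(m).$$
Since $P_{\mathcal A}=P_{\mathcal A}P_{\mathcal A_i}$ and $P_{\mathcal B}=P_{\mathcal B_i}P_{\mathcal B}$, Eq. (4) bounds each term of Eq. (9) by $\theta(m)$. The claim follows. ∎

### 3.4. Constructing the Sample

Put $\Delta=2^{6km+24Lm\log k}$. The bounds on $k$, $L$ and $m$ give $\Delta\le D(r,\epsilon)$. If $\Delta\ge n$, take $w$ uniform on $[n]^2$.

Otherwise choose the least $N$ for which $|V|=2^{3kN}\ge2^{3km}n$. Then $N\ge m$ and $|V|\le2^{6km}n\le n^2$.

Each factor of $T_m$ is the average over a 2-group of order at most $2^{2k^2m}$. It is therefore a direct sum of matrices $J_d$ with $d\le2k^2m$. Replace each of these blocks by $Q_d$, and let $Q$ be the product of the six resulting matrices. Then $Q$ is doubly stochastic and has at most $\Delta n$ nonzero entries. By Lemmas 10 and 11 and Eqs. (4) and (5),
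$$[Q-J]\le(24k^3+21k^2)\,\theta(m).$$

Choose a map $\pi:V\to[n]$ whose fibers differ in size by at most one, and define
$$w_{ij}=\frac1{|V|}\sum_{\pi(x)=i,\ \pi(y)=j}Q(x,y).$$
This is a probability distribution supported on at most $\Delta n$ entries. All fields, orbits and matrices in its construction have size polynomial in $n$, so it can be computed in polynomial time.

Let $R$ be an $n\times n$ Boolean matrix with $\mathrm{vc}(R)\le s$. Its pullback $R(\pi(x),\pi(y))$ also has VC dimension at most $s$. The average entry of the pullback differs from $\mathbb ER$ by at most $2n/|V|\le\theta(m)$. Hence
$$|\mathbb ER-\mathbb E_wR|\le25k^3\theta(m)\le2^{23}r^3\Big(\frac{\epsilon}{8r}\Big)^{12r/s}.$$
For $s=r$ this is at most $\epsilon$, which proves Eq. (1).

For $s=1$ it is at most $2^{-13r}\epsilon^{2r}$. The error on a rank-one sign matrix is at most twice that. By Grothendieck's inequality, the error on a real matrix $M$ is then at most $4\cdot2^{-13r}\epsilon^{2r}\gamma_2(M)$. This proves Eq. (2). ∎

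## 4. PROOF OF THEOREM 2

Put $\eta=\epsilon/212$, $K=(32/\eta)^r$ and $\tau=\eta/K$. Take $w$ from Theorem 4 with the parameters $10r$ and $\eta$. Its support has the required size once the constant $c$ is increased.

Write $\|M\|_u^2=\mathbb E(M\circ M)$ and $\|M\|_w^2=\mathbb E_w(M\circ M)$. As in Ref. [8], we apply Eq. (2) to an entrywise square. Since $(\eta/32)^{20r}\le\tau$, every real $M$ satisfies
$$\|M\|_u^2\le\|M\|_w^2+\tau\gamma_2(M)^2.\tag{10}$$

Let $\nu=\nu_r(Y)$ and write $Y=\sum\alpha_lR_l$, with $\sum|\alpha_l|=\nu$, as in the definition of $\nu_r$. Let $R'_l$ be given by Lemma 6, so that $\gamma_2(R'_l)\le\sqrt K$. The entries where $R_l\ne R'_l$ have density at most $\eta$. By Eqs. (3) and (1), they also have $w$-weight at most $2\eta$. This is the step at which an ordinary expander would not suffice.

By the triangle inequality, $Y'=\sum\alpha_lR'_l$ satisfies
$$\|Y-Y'\|_u^2\le4\eta\nu^2,\qquad\|Y-Y'\|_w^2\le8\eta\nu^2,\qquad\tau\gamma_2(Y')^2\le\eta\nu^2.$$
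Let $Z$ be the matrix of observed values, extended by zero. Then
$$F(Y')\le2\|Z-Y\|_w^2+17\eta\nu^2.$$
The output has $F(X)\le2F(Y')$. Applying Eq. (10) to $X-Y'$ gives
$$\|X-Y'\|_u^2\le2F(X)+2F(Y')\le6F(Y').$$
Therefore
$$\|X-Y\|_u^2\le12F(Y')+8\eta\nu^2\le24\|Z-Y\|_w^2+212\,\eta\nu^2,$$
which is the stated bound.

Minimizing $F$ is a semidefinite program. We have $F(0)=\|Z\|_w^2$, which bounds the region to be searched. Since $\gamma_2(X)\ge\|X\|_w$, the minimum is at least $\frac{\tau}{2}\|Z\|_w^2$. A factor of 2 thus needs only polynomially many bits of accuracy, and the ellipsoid method attains it in polynomial time. ∎

*Proof of Corollary 3.* For (a), apply Theorem 2 with error $\epsilon/|\Sigma|$ to the sign version of each matrix $\mathbf 1[Y=a]$. The same sample serves for all $a$. Outside $\epsilon n^2$ entries all the recovered signs are correct, and there they determine $Y$.

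For (b), some symbol $a$ has indicators of unbounded VC dimension. If $n+\lceil\log n\rceil$ columns are shattered, every pattern on the first $n$ of them occurs in at least $n$ rows. By heredity, every $n\times n$ Boolean matrix equals $\mathbf 1[Y=a]$ for some $Y\in\mathcal C$. Choose one such $Y$ for each.

Fix the coins of the algorithm so that it succeeds on at least $2/3$ of these $2^{n^2}$ inputs. With $q$ queries it has at most $|\Sigma|^q$ outputs. Each output is successful for at most $\sum_{i\le n^2/8}\binom{n^2}{i}\le2^{0.55n^2}$ of the inputs. Hence $q=\Omega(n^2/\log|\Sigma|)$. ∎

**Remark 12.** *Theorems 2 and 4 also hold when the uniform average is replaced by a given product distribution on $[n]^2$. In Section 3.4, use separate maps for rows and columns, with fiber sizes proportional to the two marginals up to rounding. In Section 4, apply Haussler's bound with the column marginal.*

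*They do not extend to arbitrary distributions, although the $\gamma_2$ bound of Ref. [8] does. Every subset of the incidences of a projective plane has VC dimension at most 2. So under the uniform distribution on these incidences, $\Omega(n^{3/2})$ queries are needed for small constant error.*

## 5. PROOF OF THEOREM 5

(a) Put $d=\min(2^r,n)/4$, and suppose that the algorithm makes at most $dn$ queries to the all-ones matrix. Call a column *light* if it receives at most $2d$ queries. At least $n/2$ columns are light. Let $Y$ be $-1$ on the unqueried entries of light columns, and $+1$ elsewhere.

A shattered set of $s\ge1$ columns of $Y$ consists of light columns, and each of them contains at least $2^{s-1}$ entries equal to $+1$. Thus $2^{s-1}\le2d\le2^{r-1}$, and so $\mathrm{vc}(Y)\le r$. The algorithm gives the same output on $Y$ as on the all-ones matrix. The two differ in at least $\frac n2(n-2d)\ge n^2/4$ entries, so it makes at least $n^2/8$ errors on one of them.

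For the remaining parts put $t=\lfloor r/2\rfloor+1\ge2$. A Boolean matrix with no $t\times t$ all-ones submatrix has VC dimension at most $r$. Indeed, if $r+1$ columns are shattered, then any $t$ of them are all ones in at least $2^{r+1-t}\ge t$ rows.

(b) Let the support of $w$ have size $dn$. Suppose that $d<\epsilon n$ and $d<\frac\epsilon2(8\epsilon)^{-r/4}$. At most $\epsilon n$ rows contain more than $d/\epsilon$ support entries. By Eq. (1), these rows have total weight at most $2\epsilon$. The same holds for columns. Delete these rows and columns. The remaining support $S_0$ has weight at least $1/2$.

Select each entry of $S_0$ independently with probability $p=8\epsilon$. Then discard every entry that lies in a fully selected $t\times t$ rectangle. Given that an entry is selected, the expected number of such rectangles through it is at most
$$(d/\epsilon)^{2t-2}p^{t^2-1}=\big((d/\epsilon)^2p^{t+1}\big)^{t-1}\le\tfrac14.$$
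So for some outcome the surviving entries have weight at least $p/4=2\epsilon$. Their indicator matrix has VC dimension at most $r$ and density at most $d/n<\epsilon$. This contradicts Eq. (1).

(c) The expected number of $t\times t$ rectangles in $S$ is at most $n^{2t-6t^2/r}\le n^{-t}$. If there is none, the matrix that is $+1$ on $S$ and $-1$ elsewhere has VC dimension at most $r$. It agrees with the all-ones matrix exactly on $S$. ∎

## REFERENCES

[1] N. Alon, E. Fischer, and I. Newman, Efficient testing of bipartite graphs for forbidden induced subgraphs, SIAM J Comput 37 (2007), 959–976.

[2] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc Natl Acad Sci USA 32 (1946), 331–332.

[3] S. Bhojanapalli and P. Jain, Universal matrix completion, In International Conference on Machine Learning, 2014; arXiv:1402.2324.

[4] G. Brito, I. Dumitriu, and K. D. Harris, Spectral gap in random bipartite biregular graphs and applications, arXiv:1804.07808.

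[5] S. Chatterjee, A deterministic theory of low rank matrix completion, arXiv:1910.01079.

[6] S. Foucart, D. Needell, R. Pathak, Y. Plan, and M. Wootters, Weighted matrix completion from non-random, non-uniform sampling patterns, arXiv:1910.13986.

[7] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, J Combin Theory Ser A 69 (1995), 217–232.

[8] E. Heiman, G. Schechtman, and A. Shraibman, Deterministic algorithms for matrix completion, Random Struct Alg, published online 2013, DOI 10.1002/rsa.20483.

[9] T. de Laat and M. de la Salle, Approximation properties for noncommutative $L^p$-spaces of high rank lattices and nonembeddability of expanders, arXiv:1403.6415.

[10] T. de Laat and M. de la Salle, Actions of higher rank groups on uniformly convex Banach spaces, preprint, 2023.

[11] V. Lafforgue, Un renforcement de la propriété (T), Duke Math J 143 (2008), 559–602.

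[12] V. Lafforgue and M. de la Salle, Noncommutative $L^p$-spaces without the completely bounded approximation property, Duke Math J 160 (2011), 71–116.

[13] T. Lee and A. Shraibman, Matrix completion from any given set of observations, In Advances in Neural Information Processing Systems 26, 2013.

[14] L. Lovász and B. Szegedy, Regularity partitions and the topology of graphons, In An Irregular Mind, Springer, 2010, pp. 415–446.

[15] I. Oppenheim, Banach property (T) for $\mathrm{SL}_n(\mathbb Z)$ and its applications, arXiv:2207.04407.

[16] I. Z. Ruzsa and E. Szemerédi, Triple systems with no six points carrying three triangles, In Combinatorics (Keszthely, 1976), Vol. II, North-Holland, 1978, pp. 939–945.

[17] N. Sauer, On the density of families of sets, J Combin Theory Ser A 13 (1972), 145–147.
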